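# The Round Complexity of Equilibrium Learning in Budgeted α-Fair Kelly Mechanisms with Finite-Precision Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under known conditions, best responses in the budgeted α-fair Kelly mechanism converge linearly, reaching accuracy $2^{-L}$ in $O(L)$ rounds. We determine how far this can be improved by any randomized protocol in which agents observe only the aggregate bid. We take the worst case over games with up to $2^L$ agents and parameters between $2^{-L}$ and $2^L$. Bids have between $CL$ and $L^{O(1)}$ binary digits, for a large constant $C$. The optimal number of rounds is then $\Theta(\sqrt{L/\log L})$ for every fixed $\alpha>0$, and $\Theta(L/\log L)$ for $\alpha=0$. For $\alpha>0$, the lower bound holds even if utilities are identical and only budgets are private. For $\alpha=1$, with $n$ agents of weight at most $2/n$ and a reservation of at least 1, best response is order-optimal exactly when $\log n=\Omega(\sqrt{L\log L})$.

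**Keywords:** Kelly mechanism, α-fair allocation, uncoupled dynamics, round complexity, lower bounds.

## 1 Introduction

The Kelly mechanism [1] divides a resource in proportion to the bids it receives. It is often paired with α-fair valuations [2], which include linear ($\alpha=0$) and logarithmic ($\alpha=1$) utilities. Its classical efficiency guarantee for strategic agents [3] concerns the Nash equilibrium (NE). Agents who know only their own preferences have to find this point by repeated bidding, and each round is one more run of the auction.

Mboulou-Moutoubi, Ben Mazziane, De Pellegrini and Altman [4] studied this process when agents have private budgets and observe the aggregate bid. They proved that the synchronous best-response dynamic (SBRD) converges linearly for $\alpha\in\{1,2\}$, and for two agents with $\alpha=0$, under conditions on the minimum bid. A sequel [5] adds convergence results for gradient methods and again finds best response the fastest in experiments. Ghosh [6] proves convergence of continuous-time best response for general concave valuations. For two identical agents with linear utilities and no budgets, best response converges doubly exponentially [7].

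These results concern particular rules, and leave open whether linear convergence is a limit of the feedback itself. To decide this one must allow arbitrary rules, including those that use actions as messages, as in the work of Hart and Mansour [8] on finite games.

The closest lower bounds we know concern medians [9] and two-dimensional linear programs [10] in communication models. They rely on round elimination [11, 12] and are stated in terms of the number of inputs. We use the same technique, and our case $\alpha=0$ is an analogue of the median bound. The case $\alpha>0$ behaves differently, because there the equilibrium equation becomes more nearly linear as the search narrows.

**Contributions.** We give matching lower and upper bounds, for every fixed $\alpha\ge0$, on the worst-case number of rounds needed to reach accuracy $2^{-L}$. Bids have between $CL$ and $L^{O(1)}$ digits, and the games are those of Definition 1. For $\alpha>0$ the answer is $\Theta(\sqrt{L/\log L})$. Linear convergence can thus be beaten, but the $O(\log L)$ rounds of a Newton-type method are out of reach. For $\alpha\in\{1,2\}$ the hard games satisfy the hypotheses of [4]. We also find the population size at which SBRD becomes order-optimal among all protocols in proportionally fair games with small agents. To our knowledge, these are the first round lower bounds for arbitrary protocols in this game, and the first $o(L)$ upper bounds with arbitrary budgets. Our protocol signals through the low-order digits of the bids, and we do not claim that it is incentive compatible.

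## 2 Problem formulation

We use the game of [4], with the price normalized to one. Throughout, $\log$ is to base 2, $L$ and $B$ are integers, and constants may depend on $\alpha$.

**Bidding and Allocation.** Agent $i\in[n]$ bids $z_i\in\mathcal R_i=[\epsilon_i,c_i]$, where $\epsilon_i>0$ is a minimum bid and $c_i$ a budget. Given a reservation $\delta\ge0$, the aggregate bid is $S=\delta+\sum_jz_j$, and agent $i$ receives the share $x_i=z_i/S$.

**Utility Function.** Agent $i$ has a weight $a_i>0$ and the payoff
$$\varphi_i(\mathbf z)=a_iV(x_i)-z_i,\qquad V(x)=\begin{cases}x^{1-\alpha}/(1-\alpha),&\alpha\ne1,\\ \ln x,&\alpha=1.\end{cases}$$
This payoff is concave in $z_i$. The *type* $(a_i,\epsilon_i,c_i)$ is private, while $\alpha$, $n$, $\delta$, $L$ and $B$ are public.

**Definition 1 (Games of size $L$).** The class $\mathcal G_\alpha(L)$ consists of the games with $2\le n\le2^L$ and $0\le\delta\le2^L$ in which all of $a_i$, $\epsilon_i$, $c_i$ and $c_i-\epsilon_i$ lie in $[2^{-L},2^L]$.

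**Definition 2 (Protocol).** In round $t\ge1$ of a *$B$-bit protocol*, agent $i$ bids a multiple of $2^{-B}$ in $\mathcal R_i$. The bid is an arbitrary function of $i$, $t$, the agent's type, the public data, the aggregates $S(1),\dots,S(t-1)$, and private or shared randomness. The protocol *solves* a class of games in $T$ rounds if, in every game of the class,
$$\Pr\big[\|\mathbf z(T)-\mathbf z^*\|_\infty\le2^{-L}\big]\ge2/3,$$
where $\mathbf z^*$ is the NE.

Memory and computation are unrestricted. Once bids are rounded, the definition covers SBRD, dual averaging, and momentum or secant rules. Some limit on precision is needed, since otherwise all types could be written in disjoint digits of one aggregate.

## 3 Main Results

We first reduce the game to a scalar equation, using the replacement functions of aggregative game theory [13]. For $\alpha>0$, let $\xi(a,S)$ be the solution $x\in(0,1)$ of $ax^{-\alpha}(1-x)=S$. For $\alpha=0$, let $\xi(a,S)=1-S/a$. Put
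$$\rho(a,S)=S\,\xi(a,S),\qquad r_i(S)=\min\{c_i,\max\{\epsilon_i,\rho(a_i,S)\}\},$$
$$E(S)=\delta+\sum_ir_i(S)-S.$$
We call $r_i(S)$ the *reply* of agent $i$.

**Lemma 1 (Scalar Equation).**

*i. In a profile with aggregate $S$, the bid $z_i$ is a best response if and only if $z_i=r_i(S)$.*

*ii. Let $\psi(x)=\dfrac{x(1-x)}{\alpha(1-x)+x}$. Wherever $x=\xi(a,S)\in(0,1)$,*
$$\frac{\partial\xi}{\partial\ln S}=-\psi(x),\qquad \frac{\partial\rho}{\partial S}=x-\psi(x)=x\,\frac{(\alpha-1)(1-x)+x}{\alpha(1-x)+x}\in(-1,1).\tag{1}$$
*In particular, $r_i$ is 1-Lipschitz.*

*iii. $E$ has a unique zero $S^*>0$, and $z_i^*=r_i(S^*)$ is the unique NE.*

*Proof.* The derivative $\partial\varphi_i/\partial z_i=a_ix_i^{-\alpha}(1-x_i)/S-1$ has the sign of $\rho(a_i,S)-z_i$, so concavity gives (i). Implicit differentiation and $0<\psi(x)\le1-x$ give (ii). Each $r_i(S)/S$ decreases strictly and continuously from $\infty$ to $0$, which gives (iii). □

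A *kink* of agent $i$ is a value of $S$ with $\rho(a_i,S)\in\{\epsilon_i,c_i\}$. The derivative of $\rho$ in (1) vanishes at most once, so each agent has at most four kinks.

**Theorem 1 (Lower Bound).** *Fix $\alpha\ge0$. There is $\beta>0$ such that the following holds for all large $L$, all $B\ge L$ and all $2\le n\le2^{\beta L}$. If a $B$-bit protocol solves the $n$-agent games of $\mathcal G_\alpha(L)$ in $T$ rounds, then:*

1. *for $\alpha>0$, $\;T\ge\beta\min\left\{\dfrac{\log n}{\log B},\dfrac{L}{\log n}\right\}$;*
2. *for $\alpha=0$, $\;T\ge\beta\,\dfrac{\log n}{\log B}$.*

*Part 1 holds even if all agents have the same public weight and the same public minimum bid, and no minimum bid binds at the NE.*

The matching protocol for $\alpha>0$ is outlined in Alg. 1. All agents maintain a common *bracket*, an open interval that contains $\ln S^*$.

---
**Algorithm 1** Kink Sampling and Secant Steps

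1. Bisect the bracket until its length is a small constant.
2. Give each kink a mass, comparable to the slope of its owner's share. Kinks of an agent holding most of the resource are always sampled.
3. **repeat**
4. &emsp;Sample kinks in the bracket in proportion to their mass.
5. &emsp;Publish their approximate positions and locate $\ln S^*$ among them.
6. **until** the mass in the bracket has dropped by a factor $2^{\Theta(\sqrt{L\log L})}$.
7. Shrink the bracket by secant steps.
8. As soon as an accurate estimate $\hat S$ of $S^*$ is known, bid $r_i(\hat S)$.
---

**Theorem 2 (Upper Bound).** *Fix $\alpha\ge0$. There is $C$ such that, for all large $L$ and all $B\ge CL$, a $B$-bit protocol solves $\mathcal G_\alpha(L)$ in $O(\sqrt{L/\log L})$ rounds if $\alpha>0$, and in $O(L/\log L)$ rounds if $\alpha=0$. It uses only private randomness and succeeds with probability $1-o(1)$.*

In Theorem 1, take $\log n=\lceil\sqrt{L\log L}\,\rceil$ for $\alpha>0$ and $\log n=\lfloor\beta L\rfloor$ for $\alpha=0$. The two bounds then meet.

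**Corollary 1 (Round Complexity).** *For $CL\le B\le L^{O(1)}$, the least number of rounds in which a $B$-bit protocol solves $\mathcal G_\alpha(L)$ is*
$$\Theta\big(\sqrt{L/\log L}\big)\ \text{ if }\alpha>0,\qquad\qquad\Theta(L/\log L)\ \text{ if }\alpha=0.$$

The proofs are in the Appendix. For Theorem 1 we hide a path of a tree in the digits of $S^*$, in such a way that one round reveals only one edge. Each edge is encoded by moving two budgets apart while keeping their sum fixed, which changes $E$ only between the two kinks. The idea behind the square root is as follows. A round can divide the mass of the kinks near $S^*$ by a power of $B$, and a secant step has relative error proportional to that mass. Round $k$ therefore yields about $k\log B$ new digits, and $T$ rounds yield about $T^2\log B$.

**Remarks.**

(a) For $\alpha\in\{1,2\}$, the hard games satisfy the contraction conditions of [4, Thm. 1].

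(b) Theorem 1 also holds for the stopping rule used in the experiments of [4], namely a best-response residual $\|\mathrm{BR}(\mathbf z)-\mathbf z\|_\infty\le2^{-L}$.

(c) The bid constraints cause the difficulty. For $\alpha>0$ there is a constant $\tau>0$ such that, with $B\ge CL$, the games of $\mathcal G_\alpha(L)$ with no kink in $[e^{-\tau}S^*,e^{\tau}S^*]$ are solved in $O(\log L)$ rounds.

(d) The lower bounds are worst-case statements, and the hard games depend on $L$. They do not describe the asymptotic rate in one fixed game.

Remarks (a)–(c) are proved in the Appendix.

## 4 Comparison with best response

We now compare SBRD with the best protocol in proportionally fair games with small agents. Let $\mathcal P(n,L)$ consist of the $n$-agent games of $\mathcal G_1(L)$ with $\delta\ge1$ and all $a_i\le2/n$. In SBRD, agents start from their budgets and then best respond to $s_{-i}=S-z_i$ from the previous round. Each bid is rounded to the nearest feasible multiple of $2^{-B}$.

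**Theorem 3 (Optimality of SBRD).** *Let $L$ be large, $8\le n\le2^{L-1}$ and $CL\le B\le L^{O(1)}$. SBRD needs $\Theta(L/\log n)$ rounds to solve $\mathcal P(n,L)$. This is within a constant factor of the best $B$-bit protocol if and only if $\log n=\Omega(\sqrt{L\log L})$.*

*Proof.* The unconstrained best response $z(s)$ of an agent of weight $a$ solves $z(z+s)=as$. Hence
$$a-z=\frac{z^2}{s},\qquad z'(s)=\frac{z^2}{s(s+2z)}\le\frac{a^2}{s^2}.$$
The best-response map therefore contracts $\|\cdot\|_\infty$ by a factor $4/n\le n^{-1/3}\le1/2$. Rounding moves the trajectory by at most $2^{1-B}$, so $O(L/\log n)$ rounds suffice.

Now take $\delta=1$, $a_i=c_i=1/n$ and $\epsilon_i=1/(2n)$. Then $s_{-i}\in[1,2]$, and best responses are interior with $z'\ge1/(24n^2)$. The initial error is at least $1/(8n^2)$. The unrounded trajectory is symmetric, so each round multiplies its error by at least $1/(48n)$. Its error in round $t$ is thus at least $n^{-3t}$, and $\Omega(L/\log n)$ rounds are needed.

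For $\alpha=1$, the hard games of Theorem 1 have $a_i=2/(2n-1)$ and $\delta\ge1$, so they belong to $\mathcal P(n,L)$. If $\log n=\Omega(\sqrt{L\log L})$ and $n\le2^{\beta L}$, that theorem gives $T=\Omega(L/\log n)$ for every protocol. If $n>2^{\beta L}$, SBRD takes $O(1)$ rounds. Conversely, if SBRD is order-optimal, Theorem 2 forces $L/\log n=O(\sqrt{L/\log L})$. □

## 5 Conclusion

We have determined, up to constant factors, how many rounds of aggregate feedback are needed to reach the NE of a budgeted α-fair Kelly game of size $L$, for bids of $CL$ to $L^{O(1)}$ digits. For $\alpha>0$, the $O(L)$ rounds of linear convergence can be reduced to order $\sqrt{L/\log L}$, and private budgets alone prevent any further reduction. In large proportionally fair games with small agents, best response is already order-optimal. It remains open whether a deterministic protocol, or one that selfish agents would choose to follow, can match Theorem 2.

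## 6 Appendix: Proof of Theorem 1

### 6.1 Following pointers

Consider a complete $m$-ary tree of depth $D$. Each internal node points to one of its children, independently and uniformly. Following the pointers from the root leads to the *target leaf*. For $k=0,\dots,D-1$, party $k$ knows the pointers at depth $k$. In each round, every party simultaneously writes $b$ bits on a public board. The next lemma is a version of round elimination [11, 12], proved here for completeness.

**Lemma 2.** *After $T<D$ rounds of a randomized protocol, a referee who sees the board names the target leaf with probability at most $1/m+T\sqrt{Db/m}$.*

*Proof.* We use induction on $T$. The case $T=0$ is clear. For $T\ge1$, fix the coins so that the success probability does not decrease.

Let $U$ be the root pointer. For $k\ge1$, let $Y_k$ be the input of party $k$, let $Y_k^j$ be its part in the subtree of the root's $j$-th child, and let $M_k$ be the party's first message. Write $Y$, $Y^j$ and $M$ for the corresponding tuples over $k\ge1$. The $Y^j$ are independent, so
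$$\sum_{j=1}^mI(Y^j;M)\le H(M)\le Db.$$
By the inequalities of Pinsker and Jensen, the law of $(Y^j,M)$ is within total variation distance $\sqrt{Db/m}$ of the product of its marginals, on average over $j$.

We now build a protocol for depth $D-1$. Draw $U$ and $M$ publicly and independently. Party $k\ge1$ uses its actual input as $Y_k^U$. It privately draws the rest of $Y_k$ from the conditional law given $(Y_k^U,M_k)$, or arbitrarily if this pair has probability zero.

In the original protocol, the pairs $(Y_k,M_k)$ are independent of each other and of $U$. The private draws therefore reproduce the original conditional law of $Y$ given $(U,Y^U,M)$. So the law of $(U,M,Y)$ is within $\sqrt{Db/m}$ of the original one.

The parties now run rounds $2,\dots,T$, with everyone simulating party 0. This takes $T-1$ rounds and loses at most $\sqrt{Db/m}$ in success probability. The induction hypothesis completes the proof. □

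### 6.2 Embedding the tree in a game

Let $0<\gamma\le1/2$ and $K\ge1$ be parameters, and set
$$q=\frac{\gamma}{3mK},\qquad\ell_k=\frac{q^k}{4n},\qquad h_k=\gamma\ell_k.$$
Each node $u$ of depth $k$ receives a point $y_u$ and the interval $I_u=[y_u-\ell_k,y_u+\ell_k]$. The root $\varnothing$ has $y_\varnothing=2$. For $j=1,\dots,m$, the $j$-th child $u'$ of $u$ has $y_{u'}=y_u+3j\ell_{k+1}$. Then
$$|y_{u'}-y_u|\le h_k/K,\tag{2}$$
and the intervals of the children of $u$ are disjoint subsets of $I_u$.

Each internal node $u$ owns a group of agents. The group has a set of admissible type profiles $\theta$, one of which is the default $\theta_0$. Let $r_u^\theta(S)$ be the group's total reply. All other agents have fixed types, and $\delta$ is chosen so that $E(2)=0$ when every group has its default. We require the following for each internal node $u$, where $k$ is its depth.

- **(A1)** For $S\in I_\varnothing\setminus I_u$, the value $r_u^\theta(S)$ does not depend on $\theta$.
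- **(A2)** If $|y-y_u|\le h_k$ and $|t|\le h_k$, some admissible $\theta$ has $r_u^\theta(y)=r_u^{\theta_0}(y)+t$.
- **(A3)** For all admissible choices, $E$ is $K$-Lipschitz on $I_\varnothing$.

**Lemma 3.** *Under (A1)–(A3), there are admissible profiles $\theta(u,u')$, one for each internal node $u$ and child $u'$, with the following property. For any pointers, if each group $u$ has the profile $\theta(u,u')$ of the child $u'$ to which it points, then $S^*=y_v$ for the target leaf $v$.*

*Proof.* For a node $u$, let $E_u$ be the function $E$ when each strict ancestor of $u$ has the profile pointing towards $u$ and all other groups have their defaults. We define the profiles from the root down, so that $E_u(y_u)=0$ for every $u$.

This holds at the root by the choice of $\delta$. Suppose it holds at a node $u$ of depth $k$, and let $u'$ be a child. By (2) and (A3), $|E_u(y_{u'})|\le h_k$. By (A2), we can choose $\theta(u,u')$ to cancel this value, which gives $E_{u'}(y_{u'})=0$.

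For given pointers with target leaf $v$, the actual function $E$ differs from $E_v$ only through groups off the path to $v$. Their intervals do not contain $y_v$, so (A1) gives $E(y_v)=0$. Now apply Lemma 1(iii). □

### 6.3 The groups

Put $m=B^5$ and
$$D=\min\left\{\Big\lfloor\frac{\log n}{\log m}\Big\rfloor,\Big\lfloor\frac{L}{14\log n}\Big\rfloor\right\}\ \text{ if }\alpha>0,\qquad D=\Big\lfloor\frac{\log n}{\log m}\Big\rfloor\ \text{ if }\alpha=0.$$
We will show that $T\ge D$. Since also $T\ge1$, this proves the theorem for small $\beta$. We may assume $D\ge1$. Then $n\ge m^D\ge L^5$ is large, and the tree has at most $n/2$ internal nodes.

**1. Case $\alpha>0$.** All agents have minimum bid $1/(4n)$ and weight
$$a=\frac{2(2n)^{-\alpha}}{1-1/(2n)}.$$
Write $\rho(S)=\rho(a,S)$, so that $\rho(2)=1/n$. By (1), on $I_\varnothing$ we have $\rho\in[\frac3{4n},\frac5{4n}]$ and $x=\rho/S\in[\frac1{4n},\frac1n]$.

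If $\alpha\ge1$, then $\psi(x)\le x(1-x)$, so $\rho'\ge x^2$. If $\alpha<1$, then $\rho'/x\to1-1/\alpha<0$ as $x\to0$, so $\rho'\le-x^2$ for large $n$. In both cases $\rho$ is monotone on $I_\varnothing$, with
$$3\gamma\le|\rho'|\le1,\qquad\text{where }\gamma=\frac1{48n^2}.$$

A node $u$ of depth $k$ owns two agents, with budgets $\rho(y_u)-d$ and $\rho(y_u)+d$. The admissible values are $d\in[h_k,3h_k]$, and the default is $2h_k$. The remaining agents have budget $3/(2n)$. All budgets lie in $[\frac1{2n},\frac3{2n}]$, and no minimum bid binds on $I_\varnothing$. On that interval,
$$r_u^d(S)=2\min\{\rho(S),\rho(y_u)\}-\max\{0,\ d-|\rho(S)-\rho(y_u)|\}.$$

Outside $I_u$ we have $|\rho(S)-\rho(y_u)|\ge3h_k\ge d$, which gives (A1). If $|y-y_u|\le h_k$, then $|\rho(y)-\rho(y_u)|\le h_k\le d$, so $d=2h_k-t$ gives (A2). Condition (A3) holds with $K=n+1$.

Each $r_i(2)$ lies in $[\frac1{2n},\frac1n]$, so $\delta\in[1,3/2]$. For small $\beta$ we have $2^{-L}\le a\le4$, and the games belong to $\mathcal G_\alpha(L)$. Finally, $m\le n$ gives $q\ge n^{-5}$, so $\ell_D\ge n^{-7D}\ge2^{-L/2}$.

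**2. Case $\alpha=0$.** Take $\gamma=1/10$. A node $u$ of depth $k$ owns one agent, with action set $\mathcal R_u=[\frac1n,\frac1n+4h_k]$. A weight $a$ is admissible if $\rho(a,y)\in\mathcal R_u$ for some $y$ with $|y-y_u|\le h_k$. The default weight satisfies $\rho(a,y_u)=\frac1n+2h_k$. The remaining agents have weight 1 and action set $[\frac1n,\frac3{2n}]$, so they reply $1/n$ throughout $I_\varnothing$.

By (1), $\partial\rho/\partial S=2x-1\le-1/2$ whenever $S\in I_\varnothing$ and $\rho\in\mathcal R_u$. For every admissible weight, the reply on $I_\varnothing$ therefore equals the budget when $S\le y_u-9h_k$, and the minimum bid when $S\ge y_u+9h_k$. This gives (A1). It also gives (A3) with $K=D+1$, since a point lies in at most $D$ intervals of internal nodes.

If $|y-y_u|\le h_k$, the default reply at $y$ lies in $[\frac1n+h_k,\frac1n+3h_k]$. Every $z\in\mathcal R_u$ is the reply at $y$ for the admissible weight $a=y/(1-z/y)$. This gives (A2).

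Here $\delta\in[0.9,1]$ and $q\ge m^{-2}$, so $\ell_D\ge n^{-4}\ge2^{-L/2}$ for $\beta\le1/8$. The weights lie in $[1,4]$ and the action sets have length at least $\ell_D$, so the games belong to $\mathcal G_0(L)$.

### 6.4 The reduction

Given pointers, form the game of Lemma 3. Party $k$ knows the types of the groups at depth $k$ and simulates those agents. Party 0 also simulates the agents with fixed types.

In each round, every party writes the sum of its agents' bids. This is a multiple of $2^{-B}$ in $[0,3/2]$, so $b=B+1$ bits suffice. The board determines $S(t)$, and the simulation can continue.

If the bidding protocol succeeds, then
$$|S(T)-S^*|\le n2^{-L}\le2^{-L/2}\le\ell_D.$$
So $S(T)$ lies in the interval of the target leaf, and it identifies that leaf. Since $D\le L\le B$, Lemma 2 shows that for $T<D$ this has probability at most $B^{-5}+\sqrt{2/B}<2/3$. Hence $T\ge D$. □

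*Proof of Remark (a).* The conditions derived in [4] ask that $(n-1)\epsilon+\delta$ exceed $(\sqrt n-1)^2a/\sqrt n$ for $\alpha=1$, and $(n-1)^2a/4$ for $\alpha=2$. Our weights are $2/(2n-1)$ and $1/(n(2n-1))$ respectively. Both thresholds are then below $1\le\delta$. □

*Proof of Remark (b).* Suppose the residual is at most $\eta=2^{-L}$, and let $z_i'$ be the best response of agent $i$. Lemma 1 gives $z_i'=r_i(S-z_i+z_i')$. Hence $|z_i-r_i(S)|\le2\eta$ and $|E(S)|\le2n\eta$. In the hard games, every aggregate lies in $[1/2,3]$, where $E(S)/S$ has slope at most $-\delta/S^2\le-1/18$. So $|S-S^*|\le72n\eta\le\ell_D$, and the reduction applies. □

## 7 Appendix: Proof of Theorem 2

### 7.1 Shares and slopes

We work with $p=\ln S$, and measure kinks on this scale too. The initial bracket is $J_0=(\ln2^{-L},\ln2^{3L})$, which contains $p^*=\ln S^*$. Put
$$X_0(p)=\delta e^{-p},\qquad X_i(p)=e^{-p}r_i(e^p),\qquad F=\sum_{i=0}^nX_i-1.$$
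The function $F$ is decreasing and vanishes at $p^*$. Away from kinks, let $w_i=-X_i'$ and $W=\sum_{i=0}^nw_i=-F'$. By Lemma 1, $w_i=\psi(X_i)$ where agent $i$ is unconstrained. Otherwise, and for $i=0$, we have $w_i=X_i$.

On $J_0$ we have $X_i\le2^{2L}$ for all $i$, and $X_i\ge2^{-4L}$ for $i\ge1$. An unconstrained agent also satisfies $1-X_i=e^pX_i^\alpha/a_i\ge2^{-(2+4\alpha)L}$. With $A=6+6\lceil\alpha\rceil$, it follows that
$$2^{-AL}\le w_i\le W\le2^{AL}\qquad(i\ge1).\tag{3}$$

The protocol *terminates* as soon as a public point $p\in\overline{J_0}$ is known to be within $2^{-5L}$ of $p^*$. From then on, agent $i$ bids the feasible multiple of $2^{-B}$ nearest to $r_i(e^p)$. Its error is at most $2^{-2L}+2^{-B}\le2^{-L}$.

For a bracket $J=(p_-,p_+)$, define
$$\Delta(J)=F(p_-)-F(p_+),\qquad\Phi(J)=|J|\,\Delta(J).$$
Brackets will be nested, so $\Phi$ never increases. By (3), until termination,
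$$2^{-(A+10)L}\le\Phi(J)\le2^{O(L)}.\tag{4}$$

### 7.2 Communicating through the aggregate

**Sums.** In round 1, every agent bids its smallest feasible multiple of $2^{-B}$. In later rounds it adds $k_i2^{-B}$ to this bid, for an integer $0\le k_i<2^{B-L-1}$. This is feasible because $c_i-\epsilon_i\ge2^{-L}$, and it reveals $\sum_ik_i$. By using disjoint blocks of digits, one round reveals several sums of nonnegative integers, provided each sum fits in its block. Every round below uses $O(L)$ digits, and this fixes $C$.

**Probes.** To *probe* $p$, the agents sum the integers $\lfloor2^{(A+8)L}X_i(p)\rfloor$. Since $X_0$ is public, this gives $F(p)$ within $2^{-(A+7)L}$. If the estimate has absolute value at most $2^{-(A+5)L-1}$, then $|p-p^*|\le2^{-5L}$ by (3), and the protocol terminates. Otherwise $F(p)$ is known with relative error at most $2^{-L}$, and so is its sign.

**Searches.** Set $Q=\lceil\sqrt{L\log L}\,\rceil$ and $N=\lceil L^{1/5}\rceil$.

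**Lemma 4.** *Let $J$ be a bracket and $P\subset J$ a public set of at most $6N$ points. In $O(1)$ rounds, except with probability $12N2^{-Q}$, the agents either terminate or obtain a bracket $J'\subseteq J$ such that*

*(i) $J'\cap P=\emptyset$, or*

*(ii) $\Delta(J')\le9\cdot2^{-Q}\Delta(J)$.*

*They know which guarantee they have obtained.*

*Proof.* Probing both ends of $J$ gives an estimate $\hat\Delta\in(1\pm2^{-L})\Delta(J)$. For $p\in P$, agent $i$ computes
$$Z_i(p)=2^{3Q}\,\frac{X_i(p_-)-X_i(p)}{\hat\Delta}\ge0,$$
and rounds it independently to an adjacent integer, without bias. The rounding has variance at most $Z_i(p)$, and $\sum_iZ_i(p)\le2^{3Q+1}$. By Chebyshev's inequality, the rounded sum is within $2^{2Q}$ of the true sum, except with probability $2^{1-Q}$.

Suppose this holds for all $p\in P$. Then the sums fit in $6N(3Q+2)=o(L)$ digits, and one round reveals them. Together with the probe at $p_-$, they give each $F(p)$ with error at most
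$$2^{-L}\Delta(J)+2^{-Q}\hat\Delta\le\zeta:=2^{1-Q}\hat\Delta.$$

Call $p\in P$ *doubtful* if its estimate has absolute value at most $\zeta$. At the other points the sign of $F$ is known, and at doubtful points $|F|\le2\zeta$. Probe the leftmost and rightmost doubtful points, if there are any. If their signs differ, they bound a bracket $J'$ with $\Delta(J')\le4\zeta$, which gives (ii). Otherwise, monotonicity determines the sign of $F$ on all of $P$, which gives (i). □

Below we assume that no random step fails, and we bound the failure probability at the end. After a failure, any infeasible or undefined bid is replaced by an arbitrary feasible one.

### 7.3 Case α = 0

Apply Lemma 4 repeatedly, with $P$ dividing the bracket into $N$ equal parts. For large $L$, either outcome divides $\Phi$ by at least $N$. By (4), the protocol terminates after $O(L/\log N)=O(L/\log L)$ rounds.

### 7.4 Case α > 0

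**Stage 1: bisection.** Let $\kappa=\max\{1,1/\alpha\}$. Let $\tau\le\ln(4/3)/\kappa$ be a positive constant, to be fixed in Stage 3. With $O(\log L)$ probes, bisection gives a bracket $J_1$ of length at most $\tau$. Since $w_i\le\kappa X_i$, each $X_i$ varies by a factor of at most $4/3$ on $J_1$.

Call an agent *large* if $X_i>1/2$ at the right end of $J_1$, and *small* otherwise. As $F<0$ there, at most one agent is large. A small agent has $X_i\le2/3$ on $J_1$, and therefore
$$\frac{X_i}{\alpha+2}\le w_i\le\kappa X_i.$$
Let $\omega_i$ be the largest integer power of two not exceeding $\inf_{J_1}w_i$. With $\Gamma=\frac83\kappa(\alpha+2)$, every small agent satisfies
$$\omega_i\le w_i\le\Gamma\omega_i\quad\text{on }J_1.\tag{5}$$

Give each kink of a small agent $i$ the mass $\omega_i$, and let $\mu(J)$ be the total mass of these kinks in $J$. Put $W_1=\inf_{J_1}W$. Each agent has at most four kinks, so $\mu(J_1)\le4W_1$. By (3), $2^{AL}\mu(J)$ is a sum of integers and has $O(L)$ digits, so one round computes it exactly.

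**Stage 2: sampling kinks.** This stage adapts the sampling idea of [14, 15]. One step on a bracket $J$ proceeds as follows.

1. Compute $\mu=\mu(J)$.
2. Each small agent $i$ samples each of its kinks in $J$ independently, with probability $\min\{1,N\omega_i/\mu\}$. The large agent, if there is one, samples all of its kinks in $J$.
3. Divide $\overline J$ into $2^Q$ equal closed cells. For each sampled kink, publish the index of a cell containing it.
4. Apply Lemma 4 to those endpoints of published cells that lie in $J$, obtaining $J'$.

By the Chernoff bound, at most $2N+4\le3N$ kinks are sampled, except with probability $e^{-N/3}$. To publish their indices $k\in\{1,\dots,2^Q\}$, the agents compute the power sums $\sum k^j$ for $j=1,\dots,3N$, as in [16]. By Newton's identities, these determine the multiset of indices padded with zeros to size $3N$. They occupy $O(N^2Q)=o(L)$ digits. Hence a step takes $O(1)$ rounds.

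Call the step *short* if Lemma 4 returns (ii) or if $|J'|\le2^{-Q}|J|$. A short step multiplies $\Phi$ by at most $9\cdot2^{-Q}$. By (4), there are $O(L/Q)$ short steps.

Call any other step *light*. After a light step, $J'$ is longer than a cell and contains no endpoint of a published cell. It is therefore disjoint from all published cells, and contains no sampled kink. In particular, it contains no kink of the large agent. We claim that also
$$\mu(J')\le2\mu(J)/\sqrt N,\tag{6}$$
unless an event of probability at most $2e^{-\sqrt N}$ occurs in the sampling.

To see this, assume $\mu>0$, and list in increasing order the small agents' kinks in $J$ that are at least $p^*$. If their mass is below $\mu/\sqrt N$, they contribute less than that to $\mu(J')$. Otherwise, take the shortest initial segment of mass at least $\mu/\sqrt N$. It contains a sampled kink, except with probability $e^{-\sqrt N}$. The interval $J'$ contains $p^*$ but not this kink. So the listed kinks in $J'$ all precede it, and their mass is below $\mu/\sqrt N$. The same argument to the left of $p^*$ proves (6).

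Stage 2 ends after
$$\left\lceil\frac{Q+2}{\log(\sqrt N/2)}\right\rceil=O(Q/\log L)$$
light steps. Every later bracket $J$ satisfies $\mu(J)\le2^{-Q}W_1$ and contains no kink of the large agent.

**Stage 3: secant steps.** Let $J=(p_-,p_+)$ be the current bracket, of length $\ell\le\tau$. If agent $i$ has no kink in $J$, then $(\ln w_i)'$ equals $-1$ or $-\psi'(X_i)$ there. Since $\alpha>0$, the function $\psi$ is smooth on $[0,1]$. So $w_i$ varies on $J$ by a factor of at most $e^{C_1\ell}$, where $C_1\ge1$ depends only on $\alpha$. The same holds for $w_0$.

All other agents are small. By (5), their slopes add up to at most $\Gamma\mu(J)\le\Gamma2^{-Q}W_1$. Hence, for all $p,p'\in J$ other than kinks,
$$\frac{W(p)}{W(p')}\le e^{C_1\ell}+\Gamma2^{-Q}.\tag{7}$$

Now $F(p_-)$ is $p^*-p_-$ times the mean of $W$ on $(p_-,p^*)$, and $\Delta(J)$ is $\ell$ times its mean on $J$. By (7), the ratio of these two means is $1+O(\ell+2^{-Q})$. Probe both ends of $J$, and let $\hat p$ be the resulting estimate of $p_-+\ell F(p_-)/\Delta(J)$. The probes have relative error at most $2^{-L}\le2^{-Q}$, so
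$$|\hat p-p^*|<C_2(\ell+2^{-Q})\,\ell,\tag{8}$$
where $C_2$ depends on $\alpha$ but not on $\tau$. Intersecting $J$ with the interval given by (8) yields a bracket of length at most $4C_2\max\{\ell,2^{-Q}\}\,\ell$.

Fix $\tau\le1/(8C_2)$. The quantity $4C_2\ell$ starts at most $1/2$, and while $\ell>2^{-Q}$ each step replaces it by at most its square. This lasts $O(\log Q)$ steps. Afterwards, each step multiplies $\ell$ by at most $4C_22^{-Q}$, so the protocol terminates within $O(L/Q)$ further steps.

**Total.** The three stages take
$$O\Big(\log L+\frac LQ+\frac{Q}{\log L}\Big)=O\Big(\sqrt{L/\log L}\Big)$$
rounds.

For every $\alpha\ge0$ there are at most $O(L)$ random steps. Given success so far, each fails with probability at most $12N2^{-Q}+e^{-N/3}+2e^{-\sqrt N}$. The total failure probability is therefore $o(1)$. □

*Proof of Remark (c).* If no kink lies within $\tau$ of $p^*$, then $J_1$ contains none, and Stage 2 can be skipped. The last term of (7) vanishes, so (8) holds with $2^{-L}$ in place of $2^{-Q}$. Stage 3 then takes $O(\log L)$ rounds. □
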